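# Near-Optimal Memory Augmentation for Multi-Constrained Recurrence Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrence objective requires infinitely many visits to a target region of a Markov decision process (MDP). Wagner, Witzman and Ong showed that, with one objective and one constraint, mixtures of deterministic stationary policies become optimal once the MDP is augmented by a single bit that watches the targets. We determine what replaces this bit when there are $k$ targets. Exact optimality requires exactly $k!$ memory modes, even if the augmentation is tailored to the MDP. For $\epsilon$-optimality there are three regimes. An MDP-independent augmentation with a fixed initial mode still needs $k!$ modes for every $\epsilon<1/2$. If the mixture also draws the initial mode, the requirement falls to $k^{\tilde\Theta(1/\epsilon)}$ for large $k$. If it draws the augmentation itself, then $\log_2k+\tilde O(1/\epsilon)$ bits suffice, and $\Omega(\log k+1/\epsilon)$ bits are necessary for $1/k\le\epsilon\le1/4$. None of these bounds depends on the size of the MDP.

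## 1 Introduction

Long-running agents in uncertain environments often have several standing duties, each of which must be attended to again and again. In an MDP such a duty is a *recurrence* objective: a set of states to be visited infinitely often. When duties compete, one maximises the probability of one of them subject to lower bounds on the others.

Wagner, Witzman and Ong (2025) analysed this problem for two targets. Mixtures of deterministic stationary policies are not enough, because an agent may have to shuttle between the targets. They become enough after adding one bit, which records the target seen last. This bit is updated from the targets alone, so it can be installed before anything is known about the dynamics.

We ask how large such an augmentation must be for $k$ targets. A memory that reads the full state of a known MDP needs only $k$ modes, since it can cycle through the targets of the end component in which the run settles. A memory that reads only targets cannot tell which of them are still attainable, and a cyclic counter stalls at the first one that is not.

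For exact optimality the answer is $k!$, so the single bit is the case $2!=2$. Our main finding is that this factorial cost disappears under the $\epsilon$-optimality used in reinforcement learning (RL), provided the random draw at the start of a mixture may also set the memory. For fixed $\epsilon$, a number of modes linear in $k$ is then enough for each component.

The construction uses a single pointer over the targets, with two targets serving as commands that advance it. Suitable commands depend on the end component, which the memory cannot see. The policy therefore *tells* the memory which commands to use, by driving a counter into a designated range. The counters start at random values, so the earlier part of the run is unlikely to have left a conflicting instruction.

**Contributions.** Table 1 summarises our results. First, we determine the exact memory requirement. Second, we construct small augmentations for $\epsilon$-optimality. Third, we prove lower bounds that match the number of bits up to factors polylogarithmic in $1/\epsilon$.

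| The mixture draws | $\epsilon=0$ | Fixed $\epsilon\in(0,1/4]$, large $k$ |
|---|---|---|
| the policy | $k!$ | $k!$ |
| the policy and the initial mode | $k!$ | $k^{\tilde\Theta(1/\epsilon)}$ |
| the policy, the initial mode and the automaton | $k!$ | at most $k\cdot2^{\tilde O(1/\epsilon)}$, at least $\max\{(1-\epsilon)k,\,2^{\Omega(1/\epsilon)}\}$ |

*Table 1: Memory modes required for $k$ targets (Theorems 7, 9 and 11). Tildes hide powers of $\log(1/\epsilon)$.*

**Related Work.** Etessami et al. (2008) solve multi-objective $\omega$-regular problems with randomised policies, and Chatterjee, de Alfaro and Henzinger (2004) show that randomising at every step can replace memory. Main and Randour (2025) prove that finite mixtures of deterministic policies suffice for general bounded payoffs, without bounding their memory.

In the theory of graph games, memory that reads only labels is called *chromatic* (Kopczyński 2008). Bouyer et al. (2023) study arena-independent memory in stochastic games. Casares (2022) identifies the chromatic memory of a Muller condition with its smallest deterministic Rabin automaton. Chromatic memory can be much larger than general memory (Casares, Colcombet and Lehtinen 2022; Kozachinskiy 2022). These results concern winning or exactly optimal play. We know of no earlier bounds on how chromatic memory for multiple recurrence objectives shrinks under approximation.

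Our exact result adapts classical tools. The upper bound uses the latest appearance record of Gurevich and Harrington (1982). The lower bound uses nested components in the style of Dziembowski, Jurdziński and Walukiewicz (1997), together with Kopczyński's device of combining one counterexample per automaton. The approximate results are the main novelty. They use ear decompositions, words of minimal rank, and sampling in the spirit of $\epsilon$-nets (Haussler and Welzl 1987).

## 2 Background

Write $[k]=\{1,\dots,k\}$. All MDPs $\mathcal M=(S,A,\mathrm{Act},s_0,P)$ are finite. Policies may be randomised and history-dependent. A *mixture* draws one policy at the outset and follows it forever.

**Maximal End Components.** An end component is a set of states, with a choice of *internal* actions, that is closed and strongly connected under those actions. Counting every state outside all end components as an *improper* singleton, the maximal end components (MECs) partition $S$. Under any policy the run almost surely ends up in one proper MEC, denoted $\mathcal C_\infty$. The *graph* of a proper MEC has an edge for each positive-probability internal transition.

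**Plans.** A *plan* assigns to each MEC either a non-internal pair $(s,a)$ with $s$ in that MEC or, if the MEC is proper, the instruction *stay*. A policy *follows* the plan if it plays each assigned $a$ at its state $s$, uses internal actions everywhere else, and reaches $s$ almost surely from within the MEC of $s$.

**Fact 1** (de Alfaro 1997; Ciesinski et al. 2008). *For every real function $g$ on the proper MECs there is a plan such that each policy following it maximises $\mathbb E[g(\mathcal C_\infty)]$ and almost surely ends in a stay-MEC.*

Such a plan is an optimal deterministic stationary policy of the absorbing MDP obtained by collapsing the MECs. Wagner, Witzman and Ong (2025) give the translation of policies in both directions.

## 3 Multi-Constrained Recurrence Problems

Fix $k\ge2$ and targets $F_1,\dots,F_k\subseteq S$. We call the indices *colours* and give state $s$ the *label* $\lambda(s)=\{i:s\in F_i\}$. Let $J_i(\pi)$ be the probability that $F_i$ is visited infinitely often under $\pi$.

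**Problem Statement.** For thresholds $\theta_2,\dots,\theta_k\in[0,1]$, consider
$$\max_\pi J_1(\pi)\quad\text{s.t.}\quad J_i(\pi)\ge\theta_i\quad(2\le i\le k).\tag{$k$-Rec}$$
For a feasible instance let $\theta_1$ be the supremum of the objective. A policy is *$\epsilon$-optimal* if $J_i(\pi)\ge\theta_i-\epsilon$ for all $i\in[k]$.

**Augmentations.** An *automaton* $\mathcal A=(Q,\delta)$ has a finite set $Q$ of *modes* and an update map $\delta:Q\times2^{[k]}\to Q$. We write $q\cdot u$ for the mode reached from $q$ on the word $u$. In the augmented MDP $\mathcal M\otimes\mathcal A$, action $a$ leads from $(s,q)$ to $(s',\delta(q,\lambda(s')))$ with probability $P(s'\mid s,a)$.

A *controller* consists of an automaton, an initial mode $q_0$, and a deterministic stationary policy of $\mathcal M\otimes\mathcal A$, started in $(s_0,q_0)$.

**Definition 2** (Memory Requirements). Consider the least $m$ such that every feasible instance of ($k$-Rec) has an $\epsilon$-optimal mixture of controllers with at most $m$ modes. We denote it by

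- $m^{\rm fix}_\epsilon(k)$ if one automaton and one initial mode must serve all components of all instances;
- $m^{\rm init}_\epsilon(k)$ if one automaton must serve them all, but each component chooses its initial mode;
- $m^{\rm free}_\epsilon(k)$ if each component chooses both.

Clearly $m^{\rm free}_\epsilon\le m^{\rm init}_\epsilon\le m^{\rm fix}_\epsilon$. In this notation, Wagner, Witzman and Ong prove $m^{\rm fix}_0(2)=2$. The most direct extension of their bit already fails for three targets.

**Example 3.** Let $F_i=\{s_i\}$ for $i\in[3]$. From $s_2$ the agent moves to $s_1$ or $s_3$, and both lead back to $s_2$. All three targets can recur surely. An automaton storing the last target seen is always in the same mode at $s_2$, so every mixture of its controllers has $J_1+J_3\le1$.

**Flowers and Bouquets.** Our lower bounds use the following instances. In a *colour word*, each colour $c$ abbreviates the two labels $\{c\},\emptyset$. Given non-empty colour words, the *flower* $(u_0;u_1,\dots,u_t)$ is a deterministic MDP. A path spelling $u_0$ leads from the initial state to a hub labelled $\emptyset$. At the hub, action $j$ starts a loop that spells $u_j$ and returns to the hub.

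A *bouquet* merges the initial states of finitely many flowers, so that the first transition selects a flower at random. Let $\theta_i$ be the probability that colour $i$ occurs on a loop of the selected flower. Taking the loops in turn attains all $\theta_i$ at once, and no policy exceeds any of them. We always equip bouquets with these thresholds.

## 4 Warm-Up: Cycles in Labelled Graphs

We begin without probabilistic transitions. A *graph* $G$ is a finite strongly connected digraph with at least one edge and with vertex labels $\lambda(v)\subseteq[k]$. The product $G\otimes\mathcal A$ is defined as for MDPs, and need not be strongly connected.

Fix a probability vector $w$ on $[k]$. For a subgraph, walk or vertex set $X$, let $\lambda(X)$ be the set of its colours and $w(X)$ their total weight.

A *rule* chooses the next vertex from the current vertex and mode. The resulting walk eventually repeats a simple cycle of $G\otimes\mathcal A$, whose colours are those seen infinitely often. To *steer towards* a colour means to move to a successor that is closest to a vertex of that colour. Steering produces the colour after finitely many steps.

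A random pair $(\mathcal A,q_0)$ has *loss $\epsilon$ for $w$* if, for every graph $G$, vertex $v$ and label word $u$,
$$\mathbb E\Big[\max\{w(Z): Z\text{ a simple cycle of }G\otimes\mathcal A\text{ reachable from }(v,q_0\cdot u)\}\Big]\ge w(G)-\epsilon .$$
The word $u$ stands for the part of the run before $G$ is reached.

**Appearance Records.** Given $\mathbf c=(c_1,\dots,c_r)\in[k]^r$, the *record* of $\mathbf c$ stores an ordering of $r$ *slots*, where slot $\alpha$ has colour $c_\alpha$. A label *hits* the slots whose colours it contains. These move to the back, keeping their relative order. A slot is *present* in $G$ if its colour lies in $\lambda(G)$.

**Lemma 4.** *(i) During a stretch in which a given slot is not hit, at most $r$ steps hit a slot ahead of it. (ii) Steering towards the colour of the first present slot hits every present slot infinitely often.*

Hence the record of $(1,\dots,k)$ has $k!$ modes and loss $0$ for every $w$. Every smaller automaton has a mode at which it forgets a choice.

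**Lemma 5.** *If $\mathcal A$ has fewer than $k!$ modes, then for each $q_0$ there are non-empty colour words $u_0,u_1,u_2$ such that $u_1$ and $u_2$ both fix the mode $q_0\cdot u_0$, and each contains a colour missing from the other.*

## 5 Reducing Multi-Constrained Recurrence to Cycle Problems

Loss on graphs controls the constrained problem on all MDPs. Duality replaces the constraints by a weight vector. Within an end component, a deterministic stationary policy can make any one simple cycle recurrent, and additional random transitions can only add colours.

**Proposition 6.** *Let $\mathcal F$ be a finite set of pairs $(\mathcal A,q_0)$. Suppose that for every $w$ some distribution on $\mathcal F$ has loss $\epsilon$. Then every feasible instance of ($k$-Rec) has an $\epsilon$-optimal mixture of at most $k$ controllers built on pairs from $\mathcal F$.*

Together with Lemmas 4 and 5, this settles the exact problem.

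**Theorem 7** (Exact Optimality). *For every $k\ge2$,*
$$m^{\rm free}_0(k)=m^{\rm init}_0(k)=m^{\rm fix}_0(k)=k!.$$
*Moreover, $m^{\rm fix}_\epsilon(k)=k!$ for every $\epsilon<1/2$.*

## 6 Small Augmentations for $\epsilon$-Optimality

Fix $\epsilon\in(0,1)$ and set
$$\eta=\epsilon/7,\qquad n=\lceil\eta^{-1}\ln\eta^{-1}\rceil,\qquad r=3n,\qquad W=2r^2,\qquad M=4r^6.$$
For each pair $(\alpha,\beta)\in[r]^2$ reserve a *window* of $2W$ consecutive residues modulo $M$, with all windows disjoint. A residue is *active* if it lies in a window. A uniformly random residue is active with probability $1/r^2$.

**The Automaton.** For $\mathbf c\in[k]^r$, a mode of $\mathcal A_{\mathbf c}$ consists of

- the record of $\mathbf c$;
- counters $\kappa_1,\dots,\kappa_r\in\mathbb Z_M$, one for each *position* in the record;
- an owner $o\in[r]$;
- a pointer $i\in[k]$ and a phase, either *out* or *back*.

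On reading a label $X$, the automaton performs three steps.

1. If $X$ hits a slot, let $h$ be the frontmost position that is hit, and increment $\kappa_h$. Then update the record.
2. If $\kappa_o$ is inactive and some counter is active, let $o$ be the least index of an active counter.
3. If $\kappa_o$ lies in window $(\alpha,\beta)$, put $z=c_\alpha$ and $y=c_\beta$, and apply the clause for the current phase:
   - *out*: if $i\in X$ or $y\in X$, switch to *back*;
   - *back*: if $z\in X$, advance $i$ cyclically and switch to *out*.

Given $w$, we draw $c_1,\dots,c_r$ independently from $w$, and draw the initial counter values independently and uniformly. The rest of the initial mode is fixed arbitrarily.

**Choosing the Commands.** The colour $z$ marks a home position. An ear decomposition gives a subgraph of nearly full weight in which a sampled colour $z$ occurs only along one unbranched path. The colour $y$ is a command to skip the current pointer value. We take a sampled colour far from home, so that trips to nearer colours do not trigger it.

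**Communicating the Commands.** Suppose some sampled colour can be avoided at little loss of weight. The policy first drives a counter into the window naming $(z,y)$. It then avoids that colour forever, which freezes the counter, and tours the remaining colours with the pointer.

If few colours can be avoided cheaply, the pointer is not needed. A cycle through all sampled colours then has to collect most of the weight anyway.

**Lemma 8.** *For every $w$, this random pair $(\mathcal A_{\mathbf c},q_0)$ has loss $\epsilon$.*

**Combining the Ingredients.** Each $\mathcal A_{\mathbf c}$ has $2k\cdot r\cdot r!\cdot M^r$ modes. The disjoint union of all $k^r$ of them is a single automaton that depends only on $k$ and $\epsilon$. Proposition 6 now gives our main result.

**Theorem 9** (Small Augmentations). *For all $k\ge2$ and $\epsilon\in(0,1)$,*
$$m^{\rm free}_\epsilon(k)\le k\cdot2^{O(\epsilon^{-1}\log^2(2/\epsilon))},\qquad m^{\rm init}_\epsilon(k)\le k^{O(\epsilon^{-1}\log(2/\epsilon))}.$$
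*In both cases mixtures of at most $k$ controllers suffice.*

## 7 Nearly Matching Lower Bounds

Lemma 5 defeats one automaton from one initial mode. For Theorem 9 we need random flowers that defeat all small automata, from all initial modes, with constant probability.

Let $K=\lfloor k/2\rfloor$, and assign the colours $2\ell-1$ and $2\ell$ to *level* $\ell\in[K]$. A pair $(\mathcal A,q_0)$ is *stuck* on a flower $(u_0;u_1,u_2)$ if both loops fix $q_0\cdot u_0$. Its controllers then take the same loop forever. The next lemma says that each level on which a pair avoids being stuck costs one bit.

**Lemma 10.** *For every $m$ there are finitely supported random two-loop flowers $\Phi_1,\dots,\Phi_K$ with the following properties.*

1. *Each colour of level $\ell$ occurs on exactly one loop of $\Phi_\ell$, and the two colours occur on different loops.*
2. *For every pair $(\mathcal A,q_0)$ with at most $m$ modes, the probabilities $p_\ell$ of not being stuck on $\Phi_\ell$ satisfy $\sum_\ell p_\ell\le\log_2m$.*

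An $\epsilon$-optimal mixture must contain a component that copes with about $1/\epsilon$ levels at once. If the automaton is MDP-independent, its initial mode must also encode *which* levels these are.

**Theorem 11** (Lower Bounds). *Let $k\ge2$, $0<\epsilon\le1/4$ and $L=\min\{\lfloor1/(4\epsilon)\rfloor,K\}$. Then*
$$m^{\rm free}_\epsilon(k)\ge\max\{(1-\epsilon)k,\;2^{L/2}\},\qquad m^{\rm init}_\epsilon(k)\ge\min\{2^{\sqrt K/32},\;K^{L/6}\}.$$

Theorems 9 and 11 together give the following.

**Corollary 12** (Combined Bounds). *For $1/k\le\epsilon\le1/4$,*
$$\Omega(\log k+1/\epsilon)\le\log_2m^{\rm free}_\epsilon(k)\le\log_2k+\tilde O(1/\epsilon).$$
*For fixed $\epsilon\in(0,1/4]$ and $k\to\infty$, we have $m^{\rm free}_\epsilon(k)=\Theta(k)$ and $m^{\rm init}_\epsilon(k)=k^{\tilde\Theta(1/\epsilon)}$.*

## 8 Concluding Remarks

Restricting the memory to read only targets multiplies the number of modes needed for exact optimality by $(k-1)!$. At any fixed accuracy it costs only a constant factor per mixture component. Moreover, one augmentation of polynomial size serves all MDPs, so it can be fixed before learning begins. The mixture must be allowed to choose its initial mode, since otherwise the factorial bound returns.

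**Limitations.** Factors polylogarithmic in $1/\epsilon$ remain in the exponents, and we do not show that the two lower bounds on $m^{\rm free}_\epsilon$ multiply. Our hard instances are large. Some growth is unavoidable, because a clock with $k|S|$ modes can give each target $|S|$ steps in turn. Finally, our results concern policy classes, and we do not address the sample complexity of ($k$-Rec).

## A Supplementary Materials for Section 4

**Proof of Lemma 4.** (i) Each such step moves a slot from ahead of the given slot to behind it. No slot moves the other way.

(ii) The first present slot remains first among the present slots until it is hit, so steering does hit it. This happens infinitely often. A present slot that is hit only finitely often would contradict (i). ∎

**Proof of Lemma 5.** For $X\subseteq[k]$, an *$X$-component* is a non-empty set of modes that is closed and strongly connected under the colours in $X$. Every non-empty set closed under $X$ contains one.

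Take a permutation of $[k]$, and let $X_j$ be the set of its first $j$ entries. Choose an $X_k$-component $C_k$ reachable from $q_0$. Then choose $X_j$-components $C_j\subseteq C_{j+1}$ for $j=k-1,\dots,1$, and a mode $q\in C_1$. For each $j$, reading all colours of $X_j$ from $q$ and then returning to $q$ inside $C_j$ gives a word that fixes $q$ and has colour set exactly $X_j$.

With fewer than $k!$ modes, two permutations yield the same $q$. For some $j$ their sets $X_j$ differ. These sets have equal size, so neither contains the other. Let $u_1,u_2$ be the corresponding words. Let $u_0$ be any colour word leading from $q_0$ to $q$, followed by $u_1$. ∎

## B Supplementary Materials for Section 5

**Proof of Proposition 6.** Fix a feasible instance and a probability vector $w$.

*Step 1: a reference policy.* Apply Fact 1 to $\mathcal M$ with $g(\mathcal C)=w(\mathcal C)$. Let $\sigma$ be the stationary policy that follows the plan and chooses uniformly among internal actions wherever the plan prescribes no exit. Put $V=\mathbb E_\sigma[w(\mathcal C_\infty)]$. Recurring colours belong to $\mathcal C_\infty$, so every policy satisfies $w\cdot J(\pi)\le V$. Hence $w\cdot\theta\le V$.

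*Step 2: cycles in the product.* Draw $(\mathcal A,q_0)$ from a distribution with loss $\epsilon$, and run $\sigma$ in $\mathcal M\otimes\mathcal A$. The states $s_t$ are independent of the draw.

If $s_t$ lies in a stay-MEC with graph $G$, let $Y_t=w(G)$. In that case let $X_t$ be the largest weight of a simple cycle of $G\otimes\mathcal A$ reachable from $(s_t,q_t)$. Otherwise put $X_t=Y_t=0$. Conditioning on $s_0,\dots,s_t$ and using the definition of loss gives
$$\mathbb E[X_t]\ge\mathbb E[Y_t]-\epsilon.$$
The right-hand side tends to $V-\epsilon$.

For a proper MEC $\mathcal D$ of $\mathcal M\otimes\mathcal A$, let $g'(\mathcal D)$ be the largest weight of a simple cycle in its graph. Almost surely the finite chain $(s_t,q_t)$ enters a recurrent class. This class is a bottom strongly connected component of $G\otimes\mathcal A$ for some stay-MEC. It is thus an end component, contained in the final MEC $\mathcal D_\infty$ of the product. From then on $X_t$ is constant and at most $g'(\mathcal D_\infty)$.

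By bounded convergence, $\mathbb E[g'(\mathcal D_\infty)]\ge V-\epsilon$. Fix a pair in $\mathcal F$ for which this inequality holds conditionally.

*Step 3: a controller.* Apply Fact 1 to $\mathcal M\otimes\mathcal A$ and $g'$. In a MEC with a prescribed exit, choose at each other state an internal action that may decrease the distance to the exit state.

In a stay-MEC, fix a simple cycle of weight $g'$. On the cycle, choose internal actions that may lead to its next vertex. Elsewhere, choose internal actions that may decrease the distance to the cycle. The whole cycle is then reachable from every state of the MEC, so all its vertices recur almost surely.

This deterministic stationary policy follows the plan. It therefore defines a controller with $w\cdot J\ge V-\epsilon\ge w\cdot\theta-\epsilon$.

*Step 4: mixing.* The controllers built on $\mathcal F$ yield finitely many vectors $J\in\mathbb R^k$. Since $w$ was arbitrary, the minimax theorem gives a point of their convex hull that dominates $\theta-\epsilon\mathbf 1$. Move this point in direction $\mathbf 1$ as far as the hull allows. It then lies in a face of dimension at most $k-1$, so by Carathéodory's theorem it is a convex combination of at most $k$ of the vectors. ∎

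**Proof of Theorem 7.** Lemma 4(ii) and Proposition 6 give $m_0^{\rm fix}(k)\le k!$.

Let $(\mathcal A,q_0)$ have fewer than $k!$ modes, and take the flower $(u_0;u_1,u_2)$ from Lemma 5. The mode at the hub never changes, so each controller uses only one loop. If $i$ and $j$ are colours private to the two loops, every mixture of these controllers has $J_i+J_j\le1$. As $\theta_i=\theta_j=1$, no such mixture is $\epsilon$-optimal for $\epsilon<1/2$.

Up to renaming, there are finitely many pairs with fewer than $k!$ modes. Form a bouquet that gives each of their flowers positive probability. Every controller with fewer than $k!$ modes misses a colour on its own flower, so it has $\sum_iJ_i<\sum_i\theta_i$. The same then holds for mixtures, whence $m_0^{\rm free}(k)\ge k!$. ∎

## C Supplementary Materials for Section 6

Split the $r$ slots into three *batches* of $n$. A batch misses a fixed colour set of weight at least $\eta$ with probability at most $(1-\eta)^n\le\eta$.

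**Lemma 13.** *Let $X\subseteq[k]$ have weight at least $\eta$, and let $d:X\to\mathbb N$. With probability at least $1-\eta$, a batch contains a colour $c\in X$ such that $w(\{i\in X:d(i)>d(c)\})<\eta$.*

*Proof.* Take the largest $t$ for which $\{i\in X:d(i)\ge t\}$ has weight at least $\eta$. Any colour in this set will do. ∎

**Proof of Lemma 8.** Fix $G$, $v$ and $u$. We may assume $w(G)>3\eta$.

*Step 1: a home path.* Let $G_1$ be a simple cycle of $G$, with vertex set $I_1$. Whilst $G_j$ misses a vertex, take an edge from $G_j$ to a new vertex, followed by a shortest path back to $G_j$. Add this ear to obtain $G_{j+1}$, and let $I_{j+1}$ be its set of new vertices. Each $G_j$ is strongly connected, and the vertices of $I_j$ have in-degree and out-degree one in $G_j$.

Rank each colour of $G$ by the first $j$ at which it appears in $G_j$. By Lemma 13, except with probability $\eta$, the first batch contains a colour $z=c_\alpha$ whose rank $j$ satisfies $w(G_j)>w(G)-\eta$. Condition on such a first batch, and put $G'=G_j$ and $I=I_j$. Then:

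- in $G'$, the colour $z$ occurs only on $I$;
- every closed walk of $G'$ that meets $I$ contains all of $I$.

For $a\in\lambda(G')$, let $G'_a$ be the union of the closed walks of $G'$ that meet $I$ and avoid colour $a$. It is empty or strongly connected. Call $a$ *cheap* if $w(G'_a)>w(G')-\eta$. Below, "present" means present in $G'$.

*Step 2: the cheap colours weigh less than $\eta$.* Walk from $v$ into $G'$, and then apply the rule of Lemma 4(ii) within $G'$. We reach a simple cycle $Z$ of the product that hits every present slot. It sees $z$, so its projection meets $I$.

If $Z$ misses a colour $a\in\lambda(G')$, its projection lies in $G'_a$. The second batch then contains no colour of $\lambda(G')\setminus\lambda(G'_a)$. For $a$ not cheap, this has probability at most $\eta$. Summing over $a$ with weights $w_a$ gives
$$\mathbb E[w(Z)]\ge w(G')-2\eta>w(G)-3\eta.$$

*Step 3: the cheap colours weigh at least $\eta$.* This is the case treated in Steps 3–5. Except with probability $\eta$, the second batch contains a cheap colour $a$. Condition on such a batch and fix $a$. Then $w(G'_a)>w(G)-2\eta>\eta$.

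In particular $G'_a$ is non-empty, so $a\notin\lambda(I)$ and $j\ge2$. Thus $I$ is a path, which can be entered only at its first vertex and left only from its last vertex $v^*$.

For $i\in\lambda(G'_a)$, let $d(i)$ be the distance in $G'_a$ from $I$ to colour $i$. By Lemma 13, except with probability $\eta$, the third batch contains a colour $y=c_\beta\in\lambda(G'_a)$ such that
$$U=\{i\in\lambda(G'_a):d(i)\le d(y)\}\quad\text{satisfies}\quad w(U)>w(G)-3\eta.$$
Condition on such a batch, which fixes $\mathbf c$. It remains to reach a simple cycle carrying $U$.

If $d(y)=0$, then $U=\lambda(I)$, and it suffices to follow one simple cycle of $G'$ through $I$ forever. So assume $d(y)>0$.

*Step 4: setting the commands.* An *excursion* is a walk in $G'$ from $v^*$ to its first return to $v^*$. Fix a *round*: a sequence of at most $r$ excursions that together hit every present slot.

Walk from $v$ to $v^*$ and perform one round. The absent slots now fill the first $h-1$ positions, where $h\le r$ depends only on $\mathbf c$. As long as the walk stays in $G'$, the counter $\kappa_h$ increases exactly when the first present slot is hit.

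Each further round increases $\kappa_h$ at least once. An excursion consists of a stretch outside $I$, which avoids $z$, and a stretch along $I$, which avoids $a$. Both colours belong to present slots. By Lemma 4(i), an excursion therefore increases $\kappa_h$ at most $2r$ times, and a round at most $W$ times.

Consequently we can perform rounds until, at the end of one, $\kappa_h$ lies among the first $W$ residues of window $(\alpha,\beta)$.

The walk so far depends only on $\mathbf c$ and the initial value of $\kappa_h$. The increments of all counters are determined by $\mathbf c$, $u$ and this walk. Each other counter is therefore still uniformly distributed. Except with probability $r\cdot r^{-2}\le\eta$, they are all inactive, and then the owner is $h$.

From now on we stay in $G'_a$. The colour $a$ is never seen again, so by Lemma 4(i) the counter $\kappa_h$ increases at most $r\le W$ more times. It stays in its window. Hence the owner remains $h$, and the pointer always uses the commands $z$ and $y$.

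*Step 5: the tour.* Apply the following rule in $G'_a$:

- in phase *back*, steer towards $z$;
- in phase *out* with pointer $i\in U\setminus\lambda(I)$, steer towards $i$;
- in phase *out* with any other pointer, steer towards $y$.

Every phase ends, so the pointer takes every value infinitely often. The colour $z$ recurs, and hence so does all of $\lambda(I)$.

Consider an *out* phase with pointer $i\in U\setminus\lambda(I)$ that follows a *back* phase. It starts on $I$, runs to $v^*$, and reaches colour $i$ after $d(i)$ further steps. All earlier vertices of this walk are at distance less than $d(i)\le d(y)$ from $I$, so they carry neither $i$ nor $y$. The phase therefore lasts until $i$ is seen. Thus all colours of $U$ recur, and the rule leads to a simple cycle of weight at least $w(U)$.

*Conclusion.* Steps 1, 3 and 4 exclude four events, each of probability at most $\eta$. Outside them, the conditional expected weight is at least $w(G)-3\eta$ in either case. Weights lie in $[0,1]$, so the loss is at most $7\eta=\epsilon$. ∎

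**Proof of Theorem 9.** Apply Proposition 6 and Lemma 8 to the set of all pairs $(\mathcal A_{\mathbf c},q_0)$. Each automaton has $k\cdot r^{O(r)}$ modes, and $r=O(\epsilon^{-1}\log(2/\epsilon))$. This proves the first bound.

In the disjoint union of all $\mathcal A_{\mathbf c}$, the initial mode selects the pair. The union has $k^{r+1}r^{O(r)}$ modes, which is $k^{O(r)}$ when $k\ge r$. When $k<r$, use the full record instead, which has $k!\le k^r$ modes. ∎

## D Supplementary Materials for Section 7

**Proof of Lemma 10.** The *rank* of a word in an automaton is the size of the image of the map it induces on modes. A word has rank at most that of each of its factors.

For $\ell\in[K]$, choose a non-empty colour word $e_\ell$ over $[2\ell]$ that has minimal rank among words over $[2\ell]$ in *every* automaton with at most $m$ modes. It is obtained by concatenating one minimal word for each such automaton. By minimality, every word over $[2\ell]$ acts injectively on the image of $e_\ell$. Let $e_0$ be empty.

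For $b\in\{0,1\}$, let $u_\ell^b$ consist of $m!$ copies of the word "colour $2\ell-b$ followed by $e_{\ell-1}$". The $m!$-th power of a map on at most $m$ points is idempotent, so $u_\ell^b$ fixes every mode in its image.

Draw independent fair bits $b_1,\dots,b_K$ and put
$$v_{K+1}=e_K,\qquad v_\ell=v_{\ell+1}\,u_\ell^{b_\ell},\qquad\Phi_\ell=(v_\ell;\,u_\ell^0,\,u_\ell^1).$$
The first property holds because $e_{\ell-1}$ contains no colour of level $\ell$.

For the second, fix $(\mathcal A,q_0)$ and let $Q_\ell=q_0\cdot v_\ell$. Write $H$ for Shannon entropy in bits. The word $v_{\ell+1}$ ends with $e_\ell$, so both $u_\ell^0$ and $u_\ell^1$ are injective on the possible values of $Q_{\ell+1}$. Since $b_\ell$ is independent of $Q_{\ell+1}$,
$$H(Q_\ell\mid b_\ell)=H(Q_{\ell+1}).$$

The mode $Q_\ell$ is fixed by $u_\ell^{b_\ell}$. Unless it is fixed by both loops, it therefore determines $b_\ell$. Hence $H(b_\ell\mid Q_\ell)\le1-p_\ell$, and
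$$H(Q_\ell)=H(Q_\ell\mid b_\ell)+H(b_\ell)-H(b_\ell\mid Q_\ell)\ge H(Q_{\ell+1})+p_\ell.$$
Summing over $\ell$ gives $\sum_\ell p_\ell\le H(Q_1)\le\log_2m$. ∎

**Proof of Theorem 11.** Consider first a flower with $k$ loops, each carrying a single colour of its own. A controller with $m$ modes eventually repeats a simple cycle of the product, which passes the hub at most $m$ times. Hence $\sum_iJ_i\le m$, whereas $\epsilon$-optimality requires $\sum_iJ_i\ge(1-\epsilon)k$.

Now fix $m$ and take the flowers of Lemma 10. For a set $\Lambda$ of $L$ levels, let $\mathcal M_\Lambda$ be the bouquet that draws $\ell\in\Lambda$ uniformly and then draws $\Phi_\ell$. A controller stuck on $\Phi_\ell$ misses a colour of level $\ell$. Summing over the $2L$ colours of the levels in $\Lambda$, every controller therefore satisfies
$$\sum_i(\theta_i-J_i)\ge\frac1L\sum_{\ell\in\Lambda}(1-p_\ell).$$
For an $\epsilon$-optimal mixture, the left-hand side averages at most $2L\epsilon\le1/2$. Some component thus has
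$$\sum_{\ell\in\Lambda}p_\ell\ge L/2.\tag{1}$$
With $m=m_\epsilon^{\rm free}(k)$, Lemma 10 gives $\log_2m\ge L/2$.

Finally, let $m=m_\epsilon^{\rm init}(k)$ and $\mu=\log_2m$, and fix an automaton attaining $m$. Call a level *good* for an initial mode if $p_\ell\ge1/4$. By Lemma 10, each mode has at most $4\mu$ good levels. By (1), every $\Lambda$ contains at least $t=\lceil L/3\rceil$ levels that are good for one common mode.

For a fixed mode and a uniformly random $\Lambda$, this has probability at most
$$\binom Lt\Big(\frac{4\mu}K\Big)^t\le\Big(\frac{32\mu}K\Big)^t,$$
where we used $\binom Lt\le2^L\le8^t$. A union bound over the modes gives $m\,(32\mu/K)^t\ge1$. So either $\mu\ge\sqrt K/32$, or $m\ge K^{t/2}\ge K^{L/6}$. ∎
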